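# The Price of Counter-Freeness in Fully-Ordered Lattice Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal DFA of a language is also its algebraically simplest DFA. For instance, it is counter-free whenever the language is star-free. We show that this fails for fully-ordered lattice automata (FOLAs): every finite group is forced into all the minimal FOLAs of some star-free series. We then determine the cost of removing such groups. Whatever the lattice, a star-free series with an $n$-state FOLA has a canonical counter-free FOLA with at most $2n-1$ states. More generally, excluding a class of simple groups that the series avoids costs a factor of $d/(d-1)$, where $d$ is the least integer such that one of these groups divides the symmetric group of degree $d$. This factor is achieved in polynomial time and is optimal, even over a binary alphabet. Approximating the smallest such FOLA within any better constant factor is NP-hard.

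## 1 Introduction

An automaton can be simple in two ways: it can have few states, and its states can be easy to describe. In formal verification the natural language for such descriptions is first-order logic, or equivalently LTL. The states of an automaton can be described in it exactly when the automaton is *counter-free*, that is, when no word permutes a set of states nontrivially [11,13]. More generally, the simple groups occurring in an automaton determine the components of its cascade decompositions [8] and govern the circuit complexity of tracking its state [2]. For DFAs the two kinds of simplicity never conflict, since the minimal DFA is a quotient of the reachable part of every equivalent DFA.

A *fully-ordered lattice automaton* (FOLA) is a DFA whose transitions and states carry values from $\mathcal L=\{0,\dots,k\}$. A word receives the least value among the transitions of its run and its last state [9]. Halamish and Kupferman [7] showed that FOLAs can be minimized in polynomial time. Fisman and Saadon [6] identified the states of a minimal FOLA with the leaves of a tree $\mathbb T_f$, and gave an algorithm that learns one. They also exhibit a series with two different minimal FOLAs [6, Fig. 3]. That series only tests whether the input has length at most one, yet one of its two automata counts modulo 2.

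In this example the counter is avoided by taking the other automaton. We ask whether this is always possible. *Does a star-free series have a counter-free minimal FOLA, and if not, how many additional states are needed?*

For related models the first question has a positive answer. Filiot, Gauwin and Lhote [5] show that Choffrut's minimal sequential transducer [3] inherits the algebraic properties of every equivalent sequential transducer. They also show that all minimal bimachines of an aperiodic transduction are aperiodic, although minimal bimachines are not unique. Conditions on an output monoid that yield a unique minimal transducer are given in [1], but FOLAs lack this uniqueness. For FOLAs, the only earlier bound we know of comes from storing the current minimum in the state [6,9]. This preserves counter-freeness in the sense needed here, but turns $n$ states into as many as $n|\mathcal L|$.

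We show that for FOLAs the answer is negative, and that the price is a constant independent of the lattice. Let $\mathcal G$ be a nonempty class of finite simple groups, and let $d$ be the least integer such that a member of $\mathcal G$ divides the symmetric group $\mathfrak S_d$. If a series avoids $\mathcal G$ and has an $n$-state FOLA, then it has a FOLA avoiding $\mathcal G$ with at most $(dn-1)/(d-1)$ states (Cor. 12). The factor $d/(d-1)$ is optimal (Thm. 18), and it is also the threshold for polynomial-time approximation unless P = NP (Thm. 19). Thus counter-freeness costs a factor of $2$, not counting modulo a prime $p$ costs $p/(p-1)$, and solvability costs $5/4$.

Sec. 3 gives the counterexamples and the construction. Sec. 4 builds the series behind the lower bounds, Sec. 5 derives these bounds, and Sec. 6 concludes. Four auxiliary proofs appear in App. A.

## 2 Preliminaries

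**Series and FOLAs.** We write $[m]$ for $\{1,\dots,m\}$ and $\wedge$ for minimum. A *series* is a map $f:\Sigma^*\to\mathcal L$. A FOLA is a tuple $\langle\mathcal L,\Sigma,Q,q_0,\delta,\eta,F\rangle$ with a total transition function $\delta$, transition values $\eta:Q\times\Sigma\to\mathcal L$, and state values $F:Q\to\mathcal L$. We write $q\cdot w$ for the state reached from $q$ on $w$. The *traversal value* $\mathit{trvl}(w)$ is the least transition value on the run of $w$ from $q_0$, with $\mathit{trvl}(\epsilon)=k$. The FOLA computes $w\mapsto \mathit{trvl}(w)\wedge F(q_0\cdot w)$. It is *simple* (an SFOLA) if all its transition values are $k$. All series considered below are computed by FOLAs.

**Actions and Groups.** An *action* is a finite set $Q$ with a map $q\mapsto q\cdot a$ for every letter $a$. The maps induced by words form its *transition monoid* $M(Q)$. For $S\subseteq Q$, the words $w$ with $S\cdot w=S$ induce a group $\mathrm{Perm}(S)$ of permutations of $S$. A monoid *divides* another if it is a quotient of a submonoid of it. We use two standard facts [4].

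- A group divides $M(Q)$ iff it divides $\mathrm{Perm}(S)$ for some $S\subseteq Q$.
- If a simple group divides a finite group $H$, and $N$ is normal in $H$, then it divides $N$ or $H/N$. In particular, a simple group dividing a direct product of finite groups divides one of the factors.

A *tower* on $Q$ is a sequence $\theta_0\supseteq\dots\supseteq\theta_m$ of equivalence relations preserved by all letters, where $\theta_0$ is universal and $\theta_m$ is equality. A *sibling set* is a set of $\theta_{\ell+1}$-classes contained in one $\theta_\ell$-class, viewed as a subset of the action $Q/\theta_{\ell+1}$. The following is a standard argument of Krohn–Rhodes theory.

**Claim 1.** *Given a tower on $Q$, every simple group dividing $M(Q)$ divides $\mathrm{Perm}(S)$ for some sibling set $S$.*

**Avoiding Groups.** Letters act on series by $(g\cdot a)(w)=g(aw)$. The series $f_u=f\cdot u$ are the *rows* of $f$. They are the states of the minimal SFOLA for $f$, whose transition monoid is the *syntactic monoid* $M(f)$.

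Let $\mathcal G$ be a class of finite simple groups. A monoid is *$\mathcal G$-free* if no member of $\mathcal G$ divides it. A FOLA is $\mathcal G$-free if its transition monoid is, and a series $f$ is $\mathcal G$-free if $M(f)$ is. When $\mathcal G$ contains all finite simple groups, these are the *counter-free* FOLAs and the *star-free* series. By [13], $f$ is star-free iff every language $\{w: f(w)\ge\ell\}$ is.

Let $\mathit{size}_{\mathcal G}(f)$ be the least number of states of a $\mathcal G$-free FOLA for $f$, and let $\mathit{size}(f)=\mathit{size}_\emptyset(f)$. For nonempty $\mathcal G$, let $d(\mathcal G)\ge2$ be the least $d$ such that a member of $\mathcal G$ divides $\mathfrak S_d$.

**Claim 2.** *A series has a $\mathcal G$-free FOLA iff it is $\mathcal G$-free.*

## 3 Removing Groups from FOLAs

### 3.1 FOLAs as labeled actions

For a series $g$, let $g|_\ell$ be the series $w\mapsto g(w)\wedge\ell$. The *level* of $g$ is its largest value, called its potential in [6]. The tree of [6] can be presented as
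$$\mathbb T_f=\{f_u|_\ell : u\in\Sigma^*,\ \ell\in\mathcal L\}.$$
Its root is the zero series, and the parent of a node $g$ of level $\ell>0$ is $g|_{\ell-1}$. We write $g\preceq g'$ if $g$ is $g'$ or an ancestor of $g'$. The node $f$ has maximum level, so it is a leaf. Letters act on $\mathbb T_f$, and
$$(g|_\ell)\cdot a=(g\cdot a)|_\ell. \tag{1}$$
Hence letters preserve $\preceq$, they never increase levels, and $M(\mathbb T_f)=M(f)$. Also, the relations $g|_\ell=g'|_\ell$ form a tower on $\mathbb T_f$.

**Definition 3 (Labeling).** *A* labeling *of an action $Q$ with initial state $q_0$ is a map $\nu:Q\to\mathbb T_f$ such that $\nu(q_0)=f$ and $\nu(q)\cdot a\preceq\nu(q\cdot a)$ for all $q,a$.*

The next lemma recasts the minimization arguments of [6,7] so that they apply to all FOLAs for $f$.

**Lemma 4.** *(i) A FOLA for $f$ whose states are all reachable has a labeling by rows of $f$. (ii) Every labeled action can be given values that make it a FOLA for $f$. (iii) In every labeling, every leaf is a label.*

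*Proof.* (i) Let $g_q$ be the series computed from $q$. If $u$ reaches $q$ then $f_u=g_q|_{\mathit{trvl}(u)}$, so the rows of the words reaching $q$ are pairwise comparable. Let $\nu(q)$ be the deepest of them, say $f_u$. Then $\nu(q)\cdot a=f_{ua}\preceq\nu(q\cdot a)$. Since $f$ is a leaf, $\nu(q_0)=f$.

(ii) Let $\eta(q,a)$ be the level of $\nu(q)\cdot a$, and let $F(q)=\nu(q)(\epsilon)$. Then $\nu(q)\cdot a=\nu(q\cdot a)|_{\eta(q,a)}$. By (1) and induction, $f_u=\nu(q_0\cdot u)|_{\mathit{trvl}(u)}$ for every $u$. Evaluating at $\epsilon$ proves (ii).

(iii) Every leaf is a row $f_u$, and $f_u\preceq\nu(q_0\cdot u)$. □

In particular, $\mathit{size}(f)$ is the number of leaves, as shown in [6]. In a minimal FOLA the states are the leaves, and the $a$-transition from $x$ enters some leaf descending from $x\cdot a$.

To build examples we start from the tree. In any finite rooted tree $T$, let the level of a node be its depth, and let $g|_\ell$ be the ancestor of $g$ at level $\ell$, or $g$ itself if its level is at most $\ell$. Suppose $T$ carries an action satisfying (1). For all leaves $x,x'$ we add a *path letter* $\langle x,x'\rangle$. It sends $g$ to $x'|_m$, where $m$ is the level of the deepest common ancestor of $g$ and $x$. These letters satisfy (1) as well. Fix a leaf $x_0$ of maximum level. The *series of $T$* maps $w$ to the level of $x_0\cdot w$.

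**Claim 5.** *If $f$ is the series of $T$, then $\mathbb T_f$ and $T$ are isomorphic as trees with an action.*

### 3.2 No counter-free minimal FOLA

*Example 6.* Consider the partial DFA on $\{0,1,2\}$ with initial and accepting state $0$ and transitions $0\xrightarrow{a}1\xrightarrow{a}2$ and $1\xrightarrow{b}2\xrightarrow{b}0$. Let $f$ be the characteristic series of its language. A nonempty word is undefined on some state and acts as a translation of $\mathbb Z_3$ where it is defined. It therefore permutes no set nontrivially, and $f$ is star-free.

The tree $\mathbb T_f$ has three leaves, so a minimal FOLA completes this DFA without adding a state. If $2\cdot a=0$ then $a$ is a 3-cycle. If $2\cdot a=1$ then $a$ swaps $1$ and $2$. If $2\cdot a=2$ then $ab$ swaps $0$ and $2$. Thus no minimal FOLA for $f$ is counter-free.

With three values, any finite group can be forced.

**Theorem 7.** *For every $d\ge2$ there is a star-free series over $\{0,1,2\}$, of size $2d+1$, such that $\mathfrak S_d$ divides the transition monoid of each of its minimal FOLAs.*

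*Proof.* The root of $T$ has children $Y$ and $X$. The children of $Y$ are $Y_1,\dots,Y_d$, and those of $X$ are $X_1,\dots,X_d,X_*$. For $i,j\in[d]$, the letter $a_{j,i}$ sends $Y$ to $X$, sends $Y_j$ to $X_*$, and sends the other children of $Y$, in order, onto $\{X_c:c\in[d]\setminus\{i\}\}$. The letter $b$ sends $X$ and $X_*$ to $Y$, and $X_c$ to $Y_c$ for $c\in[d]$. All unspecified images are the root. Let $f$ be the series of $T$.

Suppose a nonempty word permutes a set of at least two children of one node. Then each of its letters acts on the current image of the set injectively and without lowering a level. No path letter does so. No letter does so on $\{X,Y\}$, or on a set containing $X_*$. In the remaining cases the order of the indices is preserved, so the permutation is trivial. A permutation induced by a word preserves levels, so Claim 1 shows that $f$ is star-free.

In a minimal FOLA, $b$ sends $X_*$ to some $Y_i$. Then $a_{j,i}b$ permutes $Y_1,\dots,Y_d$ by the permutation $\pi_j$ that maps $j$ to $i$ and is increasing elsewhere. The transposition $(j\ \ j{+}1)$ followed by $\pi_j$ is $\pi_{j+1}$, so these permutations generate $\mathfrak S_d$. □

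### 3.3 Difficulties in merging rows

A natural attempt is to start from the minimal SFOLA and merge states, since taking a quotient creates no new groups. This can leave quadratically many states.

**Claim 8.** *For every $n\ge2$ there is a star-free series $f$ of size $n$ such that every FOLA for $f$ in which $q_0\cdot u$ depends only on $f_u$ has at least $n(n+1)/2$ states.*

*Proof.* Take a path $K_0,\dots,K_{n-1}$ starting at the root, and put $x_0=y_{n-1}=K_{n-1}$. For every $\ell<n-1$, attach to $K_\ell$ another branch, ending in a leaf $y_\ell$ of level $n-1$. This tree has $n$ leaves and $n(n+1)/2$ nodes. Use only path letters. The resulting series is star-free as in Thm. 7. Every node is a row, since $x_0\cdot\langle y_\ell,y\rangle=y|_\ell$.

Suppose two distinct rows $g,g'$ share a state. Then they are comparable, say $g\prec g'$ with $g$ of level $\ell$. Let $y\succeq g'$ be a leaf. Both $\langle y,x_0\rangle$ and $\langle y,y_\ell\rangle$ send $g$ to $K_\ell$, so the two images of $g'$ share a state. These images are incomparable, a contradiction. □

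The relation $\equiv_f$ of [6] identifies words with equal rows. By Claim 8 it is therefore not a right congruence in general, contrary to [6, Claim 11]. The automaton $\mathcal A_f$ of [6] is nevertheless correct and minimal, by Lemma 4.

### 3.4 Defining the FOLA $\mathcal C_d(f)$

In the examples of Sec. 3.2, a group arose because a transition had to choose among the children of a node. We allow the automaton to stay at a node that has many children.

**Definition 9 (The FOLA $\mathcal C_d(f)$).** *Let $d\ge2$. A node of $\mathbb T_f$ is a* stop *if it is a leaf or has at least $d$ children. Choose one child of every other node. Let $\mathit{next}(g)$ be the first stop met when following the chosen children from $g$, which is $g$ itself if $g$ is a stop. The states of $\mathcal C_d(f)$ are the stops, the initial state is $f$, and the transitions are*
$$g\circ a=\mathit{next}(g\cdot a).$$
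*The values are given by Lemma 4(ii), with each stop labeled by itself.*

For $d=2$ there is nothing to choose, so $\mathcal C_2(f)$ is canonical.

The relations $g|_\ell=g'|_\ell$ form a tower on $\mathcal C_d(f)$ too. Indeed, if $g|_\ell=g'|_\ell$, then by (1) the nodes $g\cdot a$ and $g'\cdot a$ are either equal or descend from a common node of level $\ell$. Both properties survive $\mathit{next}$.

**Claim 10.** *Let $g_1,\dots,g_d$ be stops such that all $g_i|_\ell$ are equal and the nodes $(g_i\circ w)|_{\ell+1}$ are pairwise distinct. Then $(g_i\circ w)|_{\ell+1}=(g_i|_{\ell+1})\cdot w$ for all $i$.*

*Proof.* By the tower property, after every prefix of $w$ the $d$ states agree at level $\ell$ and are pairwise distinct at level $\ell+1$. So it suffices to treat a single letter $a$.

Let $K=(g_i\cdot a)|_\ell$, which does not depend on $i$. If $K$ had level less than $\ell$, all the $g_i\cdot a$ would be equal. So $K$ has level $\ell$, and the $(g_i\circ a)|_{\ell+1}$ are $d$ distinct nodes among $K$ and its children. If $K$ is one of them, then it is a state. Otherwise it has at least $d$ children. In both cases $K$ is a stop.

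Each $g_i\cdot a$ is thus either the stop $K$ or a node of level at least $\ell+1$. Applying $\mathit{next}$ does not change its truncation at $\ell+1$, and (1) gives the claim. □

**Theorem 11.** *Let $n=\mathit{size}(f)$ and $d\ge2$.*

1. *$\mathcal C_d(f)$ computes $f$ and has at most $(dn-1)/(d-1)$ states. It can be constructed from any FOLA for $f$ in time polynomial in $|Q|$, $|\Sigma|$ and $k$.*
2. *Every simple group dividing $M(\mathcal C_d(f))$ divides $M(f)$ or $\mathfrak S_{d-1}$.*
3. *Every group dividing $M(\mathcal C_2(f))$, simple or not, divides $M(f)$.*

*Proof.* 1. Correctness is Lemma 4(ii). A tree with $n$ leaves has at most $(n-1)/(d-1)$ nodes with $d$ or more children. The nodes of $\mathbb T_f$ are the series $g_q|_\ell$ such that $q$ is reachable with traversal value at least $\ell$. They are found and compared by reachability and state equivalence in the SFOLA on $Q\times\mathcal L$ that stores the traversal value.

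2. By Claim 1 it suffices to consider a sibling set $S$, whose members we identify with their truncations at level $\ell+1$. If $|S|<d$, then $\mathrm{Perm}(S)$ embeds in $\mathfrak S_{d-1}$. Otherwise, by Claim 10, every word permuting $S$ acts on it as it does in $\mathbb T_f$. Then $\mathrm{Perm}(S)$ divides $M(\mathbb T_f)=M(f)$.

3. Let $R$ be a set of at least two states. For $g\in R$, let $\ell(g)$ be the largest $\ell$ such that $g|_\ell=g'|_\ell$ for some $g'\in R\setminus\{g\}$, and put $\hat g=g|_{\ell(g)+1}$. The map $g\mapsto\hat g$ is injective: if $\hat g=\hat g'$ and $\ell(g)\le\ell(g')$, then $g$ and $g'$ agree at level $\ell(g)+1$, so $g=g'$.

Let $w$ permute $R$. A power of $w$ induces the inverse permutation, so $w$ preserves both agreement and disagreement at every level on $R$. Hence $\ell(g\circ w)=\ell(g)$. Claim 10, applied to $g$ and a state $g'$ attaining $\ell(g)$, gives $\widehat{g\circ w}=\hat g\cdot w$. Thus $\mathrm{Perm}(R)$ embeds in the group $\mathrm{Perm}(\{\hat g:g\in R\})$ of $\mathbb T_f$. □

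**Corollary 12.** *Let $\mathcal G$ be nonempty and $d=d(\mathcal G)$. If $f$ is $\mathcal G$-free and has an $n$-state FOLA, then $\mathcal C_d(f)$ is a $\mathcal G$-free FOLA for $f$ with at most $(dn-1)/(d-1)$ states.*

The construction never examines the groups of $f$. It can be applied to the output of a learning algorithm without further queries.

## 4 Series That Need the Additional States

We construct a tree that consists mostly of complete $d$-ary trees, and in which almost every inner node costs a state. The gadget of Thm. 7 is not enough. A non-minimal automaton can duplicate $X_*$ to remember which index is unused, and then avoid it. Moreover, states added for one level might serve as such memory for another. We make the memory expensive by tying it to a chromatic number, and we show that memory held at deeper levels either costs extra states or can be erased.

### 4.1 The construction

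Fix integers $d,t\ge2$ and $h,p\ge1$, and a $d$-uniform hypergraph $\Gamma=(V,E)$. Each edge is listed in a fixed order. Let $\chi$ be the least number of colors in a coloring of $V$ with no monochromatic edge. Put $D_m=1+d+\dots+d^m$ and $D=D_h$.

A *point* is an element of $[t]^h$. A *line of direction $r$* is a set of $t$ points that agree outside coordinate $r$, ordered by that coordinate. Points and lines are called *places*. Let $Z=[p]\sqcup(V\times[d-1])$. The leaves of $T$ are the sequences

- $(y,u)$, where $y$ is a point and $u\in[d]^h$, and
- $(\lambda,u\zeta)$, where $\lambda$ is a line of direction $r$, $u\in[d]^{r-1}$ and $\zeta\in Z$.

The nodes of $T$ are their prefixes. Thus a node other than the root is a place followed by *digits*.

A *move of depth $r$* is a letter specified by a source place, a target place and a partial map $\varphi$ on digits. On a node whose place is the source, it replaces the place by the target, keeps the first $r-1$ digits, applies $\varphi$ to digit $r$ if there is one, and deletes all later digits. If $\varphi$ is undefined on digit $r$, that digit is deleted too. All other nodes are sent to the root. Moves satisfy (1).

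For every line $\lambda$ of direction $r$ we have the following moves of depth $r$. Here $y<y'$ are points of $\lambda$ in the first row, and $y$ is any point of $\lambda$ in the others. Also $\pi\in\mathfrak S_d$, $c\in[d]$, $\alpha\in[p]$, $v\in V$ and $e=(v_1,\dots,v_d)\in E$. We omit $\lambda$ from the names.

| move | places | map $\varphi$ |
|---|---|---|
| $\mathsf{perm}(y,y',\pi)$ | $y\to y'$ | $\pi$ |
| $\mathsf{set}(y,c)$ | $y\to y$ | the constant $c$ |
| $\mathsf{in}(y,c,\alpha,v)$ | $y\to\lambda$ | $c\mapsto\alpha$, and $[d]\setminus\{c\}$ in order onto $\{v\}\times[d-1]$ |
| $\mathsf{out}(y,e)$ | $\lambda\to y$ | $\{v_b\}\times[d-1]$ in order onto $[d]\setminus\{b\}$ for each $b\in[d]$, and undefined elsewhere |

Let $f$ be the series of $T$, and let $N=(td)^h$. There are $t^{h-1}$ lines in each direction, so counting leaves gives
$$N\le\mathit{size}(f)\le N\Big(1+\frac{p+d|V|}{t}\Big). \tag{2}$$

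### 4.2 A FOLA that remembers a color

**Lemma 13.** *The series $f$ has a FOLA with at most $N(1+(p\chi+d|V|)/t)$ states such that every simple group dividing its transition monoid divides $\mathfrak S_{d-1}$.*

*Proof.* Fix a coloring $\gamma:V\to[\chi]$ with no monochromatic edge. The states are the leaves of $T$, except that a digit $\alpha$ from the part $[p]$ of $Z$ additionally carries a color from $[\chi]$. A digit $(v,i)$ is said to have color $\gamma(v)$. The label of a state is obtained by forgetting the added color. We define the transitions as follows.

- A path letter $\langle x,x'\rangle$ sends all states to one state labeled $x'$.
- A move sends all states outside its source place to one fixed state in its target place.
- At its source, a move of depth $r$ acts as in $T$, with three additions. If the target is a point, the digits after position $r$ are set to $1$. The move $\mathsf{in}(y,c,\alpha,v)$ gives $\alpha$ the color $\gamma(v)$. The move $\mathsf{out}(y,e)$ sends a digit $\zeta$ outside the domain of $\varphi$ to the least $b$ for which $\gamma(v_b)$ differs from the color of $\zeta$.

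Such a $b$ exists because $e$ is not monochromatic. With an initial state labeled $x_0$ this is a labeled action, hence a FOLA for $f$, and it has the stated size.

A move $\mathsf{in}(y,c,\alpha,v)$ followed by a move $\mathsf{out}(y',e)$ of the same line is never injective on the $d$ values of digit $r$. To see this, let $b$ be the image of $c$, so that $\gamma(v_b)\ne\gamma(v)$. If $v\notin e$, the other values also go to $b$. If $v=v_{b'}$, then $b'\ne b$, and the other values go onto $[d]\setminus\{b'\}$, which contains $b$.

Agreement on prefixes of length $\ell$ defines a tower, and we apply Claim 1. Every letter sends all states to one place, so sets of places have trivial groups. Any other sibling set $S$ with at least two members consists of classes that share a place and $r-1$ digits and differ in digit $r$. It suffices to show that $\mathrm{Perm}(S)$ is trivial if $|S|\ge d$.

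Let a nonempty word $w$ permute $S$, and read $w$ cyclically. Each letter keeps the classes distinct. So it is a move of depth at least $r$ applied at its source, and it is not a $\mathsf{set}$ move of depth $r$. An $\mathsf{in}$ move of depth $r$ would be applied to all $d$ values of digit $r$ and would be followed by an $\mathsf{out}$ move of the same line. The previous paragraph excludes this. An $\mathsf{out}$ move of depth $r$ can only follow such an $\mathsf{in}$ move, so it is excluded too.

A $\mathsf{perm}$ move of depth $r$ increases coordinate $r$ of the place, and deeper moves preserve that coordinate. Since $w$ returns to its starting place, it contains only moves of depth greater than $r$. These do not change digit $r$. □

### 4.3 Counting the states

Let $\mathcal B$ be a FOLA for $f$ whose transition monoid is not divided by $\mathfrak S_d$. We may assume that all its states are reachable. Let $Q$ be its state set and $\nu$ a labeling. For a node $g$ put
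$$Q_g=\{q: g\preceq\nu(q)\},\qquad R_g=\{q:\nu(q)=g\}.$$
The set $Q_g$ is nonempty, and it is the disjoint union of $R_g$ and the sets $Q_{g'}$ for the children $g'$ of $g$. By Def. 3,
$$Q_g\cdot w\subseteq Q_{g\cdot w}. \tag{3}$$

A line $\lambda$ is *light* if $|Q_\lambda|<p\chi$. An *$r$-loop at $y$* is a word that fixes every node $(y,u)$ of $T$ with $|u|\le r$. A node $(y,u)$ is *erasable* if some $|u|$-loop at $y$ maps $Q_{y,u}$ to a single state.

In the next two claims, $\lambda$ is a light line of direction $r$, the points $y<y'$ lie on $\lambda$, $u\in[d]^{r-1}$ and $c\in[d]$. All named moves belong to $\lambda$.

**Claim 14.** *If $(y',uc)$ is erasable, then some $(r-1)$-loop $w$ at $y$ maps $Q_{y,uc}$ into $R_{y,u}$, and maps $Q_{y,uc'}$ into $Q_{y,u}\setminus R_{y,u}$ for every $c'\neq c$. In particular, $R_{y,u}\ne\emptyset$.*

*Proof.* Let $s$ be an $r$-loop at $y'$ that maps $Q_{y',uc}$ to a single state $q$. By (3), $q\in Q_{y',uc}$. The $p$ sets $Q_{\lambda,u\alpha}$ are disjoint and $\lambda$ is light, so $|Q_{\lambda,u\alpha}|<\chi$ for some $\alpha\in[p]$.

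Color $v\in V$ by the state $q\cdot\mathsf{in}(y',c,\alpha,v)\in Q_{\lambda,u\alpha}$. Some edge $e=(v_1,\dots,v_d)$ is monochromatic. For $b\in[d]$ let
$$w_b=s\ \mathsf{in}(y',c,\alpha,v_b)\ \mathsf{out}(y,e).$$
All these words map $Q_{y',uc}$ to the same state $q'\in Q_{y,u}$. For $c'\ne c$, the word $w_b$ maps $Q_{y',uc'}$ into $Q_{y,u\sigma_b(c')}$, where $\sigma_b$ is the increasing bijection from $[d]\setminus\{c\}$ to $[d]\setminus\{b\}$.

Suppose $q'\in Q_{y,ub}$ for some $b$, and extend $\sigma_b$ to a permutation by $\sigma_b(c)=b$. For every $\pi\in\mathfrak S_d$ and $i\in[d]$, the word $\mathsf{perm}(y,y',\pi)\,w_b$ maps $Q_{y,ui}$ into $Q_{y,u\sigma_b(\pi(i))}$. The $d$ sets $Q_{y,ui}$ are disjoint and nonempty. So the submonoid generated by these words maps onto $\mathfrak S_d$, a contradiction.

Hence $q'\in R_{y,u}$, and $w=\mathsf{perm}(y,y',\mathrm{id})\,w_1$ is as required. □

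**Claim 15.** *If $(y',uc)$ and $(y,uc)$ are erasable and $|R_{y,u}|=1$, then $(y,u)$ is erasable.*

*Proof.* Let $R_{y,u}=\{z\}$ and $U=Q_{y,u}\setminus\{z\}$. The move $\mathsf{set}(y,c)$, followed by a loop erasing $(y,uc)$, is an $(r-1)$-loop that maps $U$ to a single state. So it suffices to find an $(r-1)$-loop at $y$ that maps $Q_{y,u}$ into $U$ or into $\{z\}$.

Each move $\mathsf{set}(y,b)$ maps $U$ into $Q_{y,ub}$. If one of them maps $z$ into $U$, we are done. Otherwise they all fix $z$. Take $w$ from Claim 14. If $z\cdot w=z$, then $\mathsf{set}(y,c)\,w$ maps $Q_{y,u}$ to $z$. If $z\cdot w\in U$, then for any $c'\ne c$ the word $\mathsf{set}(y,c')\,w$ maps $Q_{y,u}$ into $U$. □

**Lemma 16.** $\displaystyle |Q|\ge Dt^h\Big(1-\frac Dt-\frac{Dt}{p\chi}\Big).$

*Proof.* We may assume $|Q|\le Dt^h$. Call a point $y$ *regular* if

- (a) all lines through $y$ are light, and
- (b) whenever $u\neq\epsilon$ and $(y,u)$ is erasable, the line of direction $|u|$ through $y$ has a point $y'>y$ such that $(y',u)$ is erasable.

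The sets $Q_\lambda$ are disjoint, so at most $Dt^h/(p\chi)$ lines are not light. Thus at most $Dt^{h+1}/(p\chi)$ points violate (a). For each of the $D-1$ nonempty words $u$, each of the $t^{h-1}$ lines of direction $|u|$ contains at most one point that violates (b) for $u$. Hence there are at least $t^h(1-D/t-Dt/(p\chi))$ regular points.

Let $y$ be regular. We show by induction on $m=h-|u|$ that $|Q_{y,u}|\ge D_m$, with equality only if $(y,u)$ is erasable. For $m=0$ the set is nonempty, and the empty word erases a singleton. For $m>0$ there are two cases.

1. No child of $(y,u)$ is erasable. Then $|Q_{y,u}|\ge d(D_{m-1}+1)>D_m$.
2. Some child $(y,uc)$ is erasable. By regularity Claim 14 applies, so $|Q_{y,u}|\ge1+dD_{m-1}=D_m$. Equality forces $|R_{y,u}|=1$, and then $(y,u)$ is erasable by Claim 15.

Taking $u=\epsilon$ gives $|Q_y|\ge D$ for every regular $y$, and these sets are disjoint. □

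## 5 Optimality and Hardness of Approximation

The alphabet of Sec. 4 is large. It can be reduced to two letters without changing any ratio.

**Lemma 17.** *For every series $f$ over $s$ letters there is a series $f'$ over two letters, with one more lattice value, such that $\mathit{size}_{\mathcal G}(f')=(s+1)\,\mathit{size}_{\mathcal G}(f)$ for every $\mathcal G$, including $\mathcal G=\emptyset$. A FOLA for $f'$ can be computed in polynomial time from one for $f$.*

Fix a nonempty $\mathcal G$ and let $d=d(\mathcal G)$. Given $\Gamma$ and integers $m\ge4$ and $\kappa\ge1$, take the series $f$ of Sec. 4 with
$$h=m,\qquad p=d|V|,\qquad t=mDp\kappa .$$
The FOLA of Lemma 13 is $\mathcal G$-free, so $f$ is $\mathcal G$-free by Claim 2. Lemma 16 applies to every $\mathcal G$-free FOLA for $f$, and
$$Dt^h=\frac d{d-1}(1-d^{-m-1})N\ge\frac d{d-1}\Big(1-\frac1m\Big)N.$$
From (2) and Lemmas 13 and 16 we obtain
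$$\mathit{size}(f)\le(1+2/m)N, \tag{4}$$
$$\chi\le\kappa\ \Longrightarrow\ \mathit{size}_{\mathcal G}(f)\le(1+2/m)N, \tag{5}$$
$$\chi\ge m^2D^2\kappa\ \Longrightarrow\ \mathit{size}_{\mathcal G}(f)\ge\frac d{d-1}(1-3/m)N. \tag{6}$$

**Theorem 18.** *For every $\rho<d/(d-1)$ there are $\mathcal G$-free series $f$ of arbitrarily large size, over a binary alphabet and a fixed lattice, with $\mathit{size}_{\mathcal G}(f)>\rho\cdot\mathit{size}(f)$. Consequently,*
$$\sup_{f\ \mathcal G\text{-free}}\ \frac{\mathit{size}_{\mathcal G}(f)}{\mathit{size}(f)}=\frac d{d-1}.$$

*Proof.* Choose $m$ so that
$$\rho\,(1+2/m)<\frac d{d-1}(1-3/m). \tag{7}$$
Let $\kappa=1$, and let $\Gamma$ be any complete $d$-uniform hypergraph on at least $dm^2D^2$ vertices. Then $\chi\ge m^2D^2$, and the first statement follows from (4), (6) and Lemma 17. Cor. 12 gives the matching upper bound. □

By Cor. 12, $\mathcal C_d(f)$ approximates the smallest $\mathcal G$-free FOLA within a factor of $d/(d-1)$. This too is optimal, although unconstrained FOLAs can be minimized exactly. As in Pfleeger's hardness proof for incompletely specified machines [12], the reduction is from graph coloring.

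**Theorem 19.** *Let $1\le\rho<d/(d-1)$. Unless P = NP, no polynomial-time algorithm, given a FOLA for a $\mathcal G$-free series $f$, returns a $\mathcal G$-free FOLA for $f$ with at most $\rho\cdot\mathit{size}_{\mathcal G}(f)$ states. This holds over a binary alphabet and a fixed lattice depending on $\rho$ and $d$.*

*Proof.* Unless P = NP, the chromatic number of a graph cannot be estimated within any constant factor in polynomial time [10]. A standard blow-up transfers this to $d$-uniform hypergraphs. Given a graph on a vertex set $W$, take $d|W|$ copies of each vertex. Whenever $v$ and $v'$ are adjacent, let any $d-1$ copies of $v$ and one copy of $v'$ form an edge of $\Gamma$. A proper coloring of the graph lifts to $\Gamma$. Conversely, given a valid coloring of $\Gamma$ with at most $|W|$ colors, assign to each vertex a color used on at least $d$ of its copies. Adjacent vertices then get different colors. So the two chromatic numbers are equal.

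Suppose the algorithm exists, and fix $m$ satisfying (7). Then $h$ and $D$ are constants. For each $\kappa\le|V|$, the tree $T$ and its alphabet, of size $s$ say, can therefore be constructed in polynomial time. The tree, labeled by itself, gives a FOLA for $f$. Run the algorithm on $f'$, and *accept* $\kappa$ if the output has at most $\rho(1+2/m)(s+1)N$ states.

By (5), $\kappa=\chi$ is accepted. By (6) and (7), every accepted $\kappa$ satisfies $\chi<m^2D^2\kappa$. So the least accepted $\kappa$ estimates $\chi$ within the constant factor $m^2D^2$. □

## 6 Conclusions

A minimal FOLA may have to contain groups that are absent from the series it computes. Keeping the branching nodes of $\mathbb T_f$ as states removes all such groups and gives a canonical FOLA with at most $2n-1$ states. For a class of simple groups it suffices to keep the nodes with at least $d$ children. The resulting factor $d/(d-1)$ is both the worst-case ratio and the approximation threshold.

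We have not determined the lower-order terms. Nor have we determined the price of conditions that are not given by excluded simple groups, such as having only abelian subgroups. For these, Thm. 11(3) gives an upper bound of $2$.

## Appendix

## A Omitted Proofs

**Claim 1 (restated).** *Given a tower on $Q$, every simple group dividing $M(Q)$ divides $\mathrm{Perm}(S)$ for some sibling set $S$.*

*Proof.* The simple group divides $H=\mathrm{Perm}(R)$ for some $R\subseteq Q$. Let $H_\ell$ be the kernel of the action of $H$ on the $\theta_\ell$-classes that meet $R$. Then $H=H_0\supseteq\dots\supseteq H_m=1$ is a normal series, so the simple group divides some $H_\ell/H_{\ell+1}$. For each $\theta_\ell$-class $K$ meeting $R$, let $S_K$ be the set of $\theta_{\ell+1}$-classes meeting $R\cap K$. The group $H_\ell/H_{\ell+1}$ embeds in $\prod_K\mathrm{Perm}(S_K)$, so the simple group divides one of the factors. □

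**Claim 2 (restated).** *A series has a $\mathcal G$-free FOLA iff it is $\mathcal G$-free.*

*Proof.* If $f$ is $\mathcal G$-free, so is its minimal SFOLA. Conversely, take a $\mathcal G$-free FOLA for $f$. Define an SFOLA for $f$ on $Q\times\mathcal L$, with initial state $(q_0,k)$, transitions $(q,\ell)\cdot a=(q\cdot a,\ \ell\wedge\eta(q,a))$ and state values $\ell\wedge F(q)$. Then $M(f)$ divides $M(Q\times\mathcal L)$.

The second coordinate never increases, so a word permuting a set $S\subseteq Q\times\mathcal L$ preserves that coordinate on $S$. Hence $\mathrm{Perm}(S)$ embeds in $\prod_\ell\mathrm{Perm}(\{q:(q,\ell)\in S\})$, which is $\mathcal G$-free. □

**Claim 5 (restated).** *If $f$ is the series of $T$, then $\mathbb T_f$ and $T$ are isomorphic as trees with an action.*

*Proof.* For $g\in T$, let $\Phi(g)$ be the series that maps $w$ to the level of $g\cdot w$. Then $\Phi(g\cdot a)=\Phi(g)\cdot a$, and $\Phi(g|_\ell)=\Phi(g)|_\ell$ by (1). Every row of $f$ has the form $\Phi(g)$. For every leaf $x$ the series $\Phi(x)$ is a row, since $x_0\cdot\langle x_0,x\rangle=x$. So $\Phi(T)=\mathbb T_f$.

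Nodes of different levels are distinguished by $\epsilon$. If $g\ne g'$ have the same level and $x\succeq g$ is a leaf, then $\langle x,x\rangle$ fixes $g$ and lowers the level of $g'$. So $\Phi$ is injective. □

**Lemma 17 (restated).** *For every series $f$ over $s$ letters there is a series $f'$ over two letters, with one more lattice value, such that $\mathit{size}_{\mathcal G}(f')=(s+1)\,\mathit{size}_{\mathcal G}(f)$ for every $\mathcal G$, including $\mathcal G=\emptyset$. A FOLA for $f'$ can be computed in polynomial time from one for $f$.*

*Proof.* Let the letters be $a_1,\dots,a_s$. We decode a binary word using a pointer $i\in[s+1]$, initially $1$. The letter $\mathtt 0$ changes $i$ to $\min(i+1,s+1)$. The letter $\mathtt 1$ emits $a_i$ if $i\le s$, emits nothing otherwise, and resets the pointer to $1$. If $w$ emits $u$ and leaves the pointer at $s+1$, let $f'(w)=1+f(u)$. Otherwise let $f'(w)=0$.

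Given a $\mathcal G$-free FOLA for $f$, run it on the emitted word, using the states $[s+1]\times Q$. An emitting transition gets the original value plus one, and the other transitions get $k+1$. The state $(i,q)$ gets the value $1+F(q)$ if $i=s+1$, and $0$ otherwise. This FOLA computes $f'$.

Consider the tower whose middle relation is equality of pointers. Both letters act monotonically on the pointer, so sets of pointers have trivial groups. A word permuting $\{i\}\times S$ acts on $S$ as the word it emits does. By Claim 1 the new FOLA is $\mathcal G$-free. Hence $\mathit{size}_{\mathcal G}(f')\le(s+1)\,\mathit{size}_{\mathcal G}(f)$.

For the converse, write $(i,g)$ for the row of $f'$ given by pointer $i$ and row $g$ of $f$. The least $j$ for which this row is positive on $\mathtt 0^j$ is $s+1-i$. Moreover, from any pointer one can emit any word and end at $s+1$. It follows that the row determines $i$ and $g$, and that $(i,g)\preceq(i',g')$ implies $i=i'$ and $g\preceq g'$.

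Take a $\mathcal G$-free FOLA for $f'$ with all states reachable, and label it by rows using Lemma 4(i). Let $Q_i$ be the set of states whose label has pointer $i$. Let $a_j$ act on $Q_i$ as the word $\mathtt 0^s\mathtt 1\mathtt 0^{j-1}\mathtt 1\mathtt 0^{i-1}$, which emits $a_j$ and returns the pointer to $i$. The monoid of this action divides that of the given FOLA, so it is $\mathcal G$-free. With initial state $q_0\cdot\mathtt 0^{i-1}$, the second components of the labels form a labeling for $f$. By Lemma 4(ii), $|Q_i|\ge\mathit{size}_{\mathcal G}(f)$. Summing over $i\in[s+1]$ completes the proof. □
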